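# Zero-shot causal learning by task order

Claude

*Autonomous unpublished manuscript*

**Abstract.** A zero-shot causal model predicts the effect of an intervention that nobody has received, so it is never adapted at test time. Even so, the CaML framework of Nilforoshan et al. performs better when trained with Reptile than with empirical risk minimization (ERM). In its largest experiment, these two procedures differ only in the order of their batches. We ask what order alone can achieve, and answer this for meta-models that are linear in their parameters. Call a convex assumption on the intervention effects *contractive* if it survives making the effects smaller and more alike. For every contractive assumption, design and linear query, there is a Markov task order under which averaged runs of plain stochastic gradient descent approach the minimax linear risk. Under Gaussian noise, this is within a factor 5/4 of the risk of the best estimator. Conversely, if the model has more parameters than there are interventions, only contractive assumptions allow orders chosen without the labels to reach this risk in every problem. We also determine exactly which Gaussian priors an order can exploit optimally, and show that shuffled training can be arbitrarily worse under every reweighting.

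## 1 Introduction

Consider predicting how a newly developed drug will affect a patient, using records of other drugs. A model shared across drugs will capture part of each drug's effect and miss the rest. The missed parts are often related, since similar drugs tend to depart from the model in similar ways. An accurate prediction should use this relatedness.

CaML [1] trains a single meta-model on pseudo-outcomes from many interventions. It samples an intervention, takes $k$ gradient steps on it, and applies the Reptile update [2]. On medical claims data, replacing this procedure by ERM ($k=1$) lowers the main metric by 15–22%. The theory in [1] concerns ERM and leaves this difference aside.

Two details make the difference puzzling. First, Reptile is designed to prepare a model for adaptation, and a zero-shot model is never adapted. Second, the meta learning rate in that experiment is fixed at 1. The algorithm is then ordinary stochastic gradient descent (SGD) that takes $k$ consecutive batches from each intervention. This suggests a question: *how much knowledge about the relations between interventions can be supplied through the task order alone?*

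**Present work.** We keep the model, the loss and the gradient step fixed, choose the task sampler, and average the resulting runs. We show that this is enough to use optimally any convex assumption of the form "these interventions have similar effects", including Lipschitz smoothness in an embedding of any dimension (Theorem 1). The guarantee holds in finite time and involves neither the number of parameters nor a condition number. We then prove that these are the only such assumptions (Theorem 2). For Gaussian priors, we characterize when one given novel intervention can be predicted optimally, even by orders that inspect the labels (Theorem 3).

## 2 Related work

We discuss the closest results here and credit the sources of our tools in Appendix B. For independently sampled quadratic tasks, Reptile optimizes an explicit surrogate loss [3]. Local gradient steps have also been related to hierarchical Bayes [4] and to quadratic personalization penalties [5]. Konobeev et al. [6] obtain optimal risks, up to a constant, for independent Gaussian tasks, using an explicit weighted least-squares solver. Work on SGD with Markov sampling studies convergence to the ERM solution [7, 8], or expands the displacement from that solution in order to remove it [9].

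These results treat exchangeable tasks or take ERM as the target. We show that the displacement caused by a Markov order can be exactly the correction an optimal estimator needs, for tasks that are not exchangeable and assumptions that are not quadratic. We know of no earlier optimality theorem or converse of this kind.

## 3 Background: CaML with a linear meta-model

There are $n$ interventions, with information $w^{(0)},\dots,w^{(n-1)}$. The meta-model is $\Psi_\theta(w,x)=\phi(w,x)^\top\theta$, where $\theta\in\mathbb R^d$ and $|\phi|\le1$. The conditional average treatment effect (CATE) of intervention $j$ is $\phi(w^{(j)},x)^\top V_j$. The vectors $V_j$ may differ, so no single $\theta$ need be correct. We collect them as the rows of $V\in\mathbb R^{n\times d}$, and use the Frobenius inner product and norm on such matrices.

Each intervention has $m$ recipients, with fixed features $\phi_{ji}$ and pseudo-outcome labels
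$$y_{ji}=\phi_{ji}^\top V_j+\xi_{ji},\qquad\text{in short}\qquad y=\Phi V+\xi .$$
We call $\Phi$ the *design*. As in [1], the noise is independent and centered. Its variance is $\sigma^2>0$. Tasks with fewer recipients are padded with zero features. A *novel* intervention has only zero features, and in zero-shot statements it has index 0.

A *query* is a linear functional $\langle\ell,V\rangle$. The zero-shot CATE of individual $x$ has $\ell_0=\phi(w^{(0)},x)$ and all other rows zero. Subgroup averages and contrasts between drugs are also queries.

A *class* is a nonempty compact convex set $\mathcal K=-\mathcal K$ known to contain $V$. The *risk* of an estimator is its largest mean squared error over $\mathcal K$. With $h(f)=\max_{V\in\mathcal K}\langle f,V\rangle$, the linear estimator $a^\top y$ has risk
$$R(a)=h(\ell-\Phi^*a)^2+\sigma^2|a|^2 .$$
Let $R_{\rm lin}=\min_aR(a)$, and let $R_{\rm all}$ be the infimum of the risk over all estimators. Donoho [10] proved that, for a linear functional over a convex class observed through a linear map in white Gaussian noise, the minimax affine risk is at most $5/4$ of the minimax risk. For a symmetric class the best intercept is zero. Hence, under Gaussian noise,
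$$R_{\rm lin}\le\tfrac54R_{\rm all}.\tag{1}$$

## 4 Learning by task order

A *schedule* starts from $\theta=0$ and performs finitely many operations of two kinds:

1. Apply a step $\theta\mapsto\theta+\alpha\phi_{ji}(y_{ji}-\phi_{ji}^\top\theta)$, with $0\le\alpha|\phi_{ji}|^2\le1$, to a parameter already computed.
2. Form a convex combination of parameters already computed.

It returns a parameter $\theta_j$ for each nonzero row of $\ell$ and predicts $\sum_j\ell_j^\top\theta_j$. For a zero-shot CATE it therefore returns one meta-model. Schedules include minibatch SGD, weight decay, iterate averaging, and Reptile with any $k$ and any meta learning rate in $[0,1]$.

The choices of a schedule may be random, and may depend on $\mathcal K,\Phi,\sigma$ and $\ell$. The schedule is *blind* if they do not depend on $y$. A blind schedule predicts $a^\top y$ for a random vector $a$ independent of $y$. By Jensen's inequality, its risk, if finite, is at least $R(\mathbb Ea)\ge R_{\rm lin}$.

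**Problem 1** (Optimal task order). **Given** a class $\mathcal K$, **decide** whether blind schedules approach $R_{\rm lin}$ for every design, noise level and query.

### 4.1 Contractive classes

We call $U$ a *contraction* of $V$ if
$$|U_j|\le|V_j|\quad\text{and}\quad|U_j-U_l|\le|V_j-V_l|\qquad\text{for all }j,l .$$
A class is *contractive* if it contains every contraction of each of its members. Together with a bound on $\max_j|V_j|$, any collection of the following constraints defines such a class:

- Lipschitz or Hölder smoothness, $|V_j-V_l|\le\beta\,\mathrm{dist}(w^{(j)},w^{(l)})^\gamma$, in any metric.
- A bound on the diameter of each drug category in an ontology.
- A bound on $\sum_{j<l}c_{jl}|V_j-V_l|^p$ over a weighted knowledge graph, with $p\ge1$. The case $p=2$ is the graph version of the smoothness assumption in [1].

### 4.2 The task sampler

A *task kernel* is a symmetric positive semidefinite $n\times n$ matrix $P$ with nonnegative entries and row sums at most 1. It defines a walk on the interventions, which moves from $j$ to $l$ with probability $P_{jl}$ and stops with the remaining probability. We walk away from the intervention of interest and then train along the path in reverse.

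> **Algorithm 1** (kernel $P$, step size $\alpha\in(0,1]$, horizon $T$, number of runs $M$)
>
> For each $j$ with $\ell_j\ne0$, let $\theta_j$ be the average of $M$ independent runs of the following.
>
> 1. Start the walk at $j$. Record its next states $J_1,\dots,J_t$ until it stops or $t=T$.
> 2. Set $\theta=0$. For $l=J_t,\dots,J_1$, draw a uniform batch $\mathcal B$ from task $l$ and update
> $$\theta\leftarrow\theta+\frac{\alpha}{|\mathcal B|}\sum_{i\in\mathcal B}\phi_{li}(y_{li}-\phi_{li}^\top\theta).$$
> 3. Return the last iterate.
>
> Predict $\sum_j\ell_j^\top\theta_j$.

Each run is the CaML training loop with $k=1$, meta learning rate 1, and a different task sampler. The batch size is arbitrary.

## 5 Theoretical analysis

Let $B=\max_{V\in\mathcal K}\max_j|V_j|$ and $\Gamma=1+nmB^2/\sigma^2$. Full proofs are in Appendix A.

**Theorem 1.** *Let $\mathcal K$ be contractive. For every design, noise level, query and step size $\alpha\in(0,1]$, there is a task kernel $P$, independent of the labels, such that for all $T,M\ge1$ Algorithm 1 has risk at most*
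$$\Big(1+\frac{\Gamma}{\sqrt{\alpha T}}\Big)^2R_{\rm lin}+\frac{\alpha T(B^2+\sigma^2)\|\ell\|^2}{M}.$$

The bound tends to $R_{\rm lin}$ when $T\to\infty$ and $M/T\to\infty$. By (1), under Gaussian noise no architecture, regularizer or optimizer can lower this limit by more than 20%. No rank condition is needed, so $d$ may exceed the number of recipients. The features need not even contain $w$, because the order can carry all of the intervention information.

The main step is geometric. The optimal estimator is determined by a least favorable $V$ on the boundary of $\mathcal K$. We show that at any boundary point of a contractive class, a displacement along any outward normal is undone by one step of a suitable walk. That walk is the task sampler.

**Theorem 2.** *Let $d>n$ and let $\mathcal K$ be any class. The infimum of the risk over blind schedules equals $R_{\rm lin}$ for every design, noise level and query if and only if $\mathcal K$ is contractive.*

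This solves Problem 1 when $d>n$. The converse covers schedules that are not Markov, that select individual recipients, and that vary their step sizes.

The designs used to prove Theorem 2 give data to every intervention. Our last theorem has a strictly zero-shot converse, which also covers schedules that read the labels. A *grounded Laplacian* is a symmetric matrix $L$ with nonpositive off-diagonal entries and nonnegative row sums. Equivalently,
$$\langle V,LV\rangle=\sum_{j<l}c_{jl}|V_j-V_l|^2+\sum_jc_j|V_j|^2\qquad\text{with all }c_{jl},c_j\ge0 .\tag{2}$$

**Theorem 3.** *Let $d\ge2$, let the noise be Gaussian, and let the columns of $V$ be independent $N(0,C)$ vectors, where $C\succ0$ and $C_{0j}\ne0$ for all $j$. Let $Q$ be the inverse of the training block $(C_{jl})_{j,l\ge1}$, and let $\pi=Q\,(C_{0j})_{j\ge1}$. The following are equivalent.*

1. *For every noise level and every design in which intervention 0 is novel, schedules (blind or not) approach the Bayes risk of every query $\psi^\top V_0$.*
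2. *$Q$ is a grounded Laplacian, $\pi\ge0$, and $\sum_j\pi_j\le1$.*

*In that case Algorithm 1 approaches the Bayes risk with $P=(I+\alpha\sigma^2Q/m)^{-1}$, where each run starts its walk at $j$ with probability $\pi_j$ and otherwise returns 0.*

Here the sampler is explicit and does not depend on the features or on $\psi$. One trained model is thus optimal for all individuals at once.

## 6 Examples

### 6.1 Setting 1: Reweighting cannot replace order

Suppose batches are drawn independently from a fixed distribution, with any deterministic step sizes, weight decay and averaging weights. Index all recipients by $i$, and let $\omega_i\ge0$ be the expected weight of recipient $i$ in a batch. The mean output is a polynomial in $\sum_i\omega_i\phi_i\phi_i^\top$ applied to $\sum_i\omega_i\phi_iy_i$. So the mean prediction is $a^\top y$ with
$$a_i=\omega_i\,\phi_i^\top u\qquad\text{for some }u\in\mathbb R^d.\tag{3}$$
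Weighted ERM with any ridge penalty has the same form.

**Proposition 4.** *For each $\varepsilon\in(0,\frac12]$ there is a zero-shot problem with a contractive class, two training interventions, $m=2$ and $d=3$, in which $R_{\rm lin}\le8$ but every $a$ of the form (3) has $R(a)\ge1/(16\varepsilon^2)$.*

By Theorem 1, the gain from ordering over the best shuffled training is therefore unbounded.

### 6.2 Setting 2: Exchangeable drugs

Let $C=s^2I+t^2\mathbf 1\mathbf 1^\top$ with $s,t>0$, so that drugs deviate independently from a shared effect. Condition 2 of Theorem 3 holds, and $P=\rho I+\rho'\mathbf 1\mathbf 1^\top$ with $\rho=s^2/(s^2+\alpha\sigma^2/m)$ and $\rho'\ge0$. Until it stops, the sampler repeatedly picks a drug uniformly and stays on it for a geometric number of batches, with mean
$$1+\frac{ms^2}{\alpha\sigma^2}.$$
This is the order used by CaML, with a random $k$. The optimal blocks lengthen as $m$ grows. This agrees qualitatively with [1], where Reptile helped much more on the large claims tasks than on the small cell-line tasks.

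### 6.3 Setting 3: Combinations of drugs

Let $d=1$ and $\mathcal K=\{V_0=V_1+V_2,\ |V_1|,|V_2|\le1\}$, so that the novel intervention is an additive pair. Give each single drug one recipient with feature 1. The estimator $y_1+y_2$ has risk $2\sigma^2$.

Every schedule outputs at most $\max(0,y_1,y_2)$. At $V_1=V_2=1$ its mean is at most $1+2\sigma$, so its risk is at least $(1-2\sigma)^2$ for $\sigma\le\frac12$. Without contractivity, then, no constant-factor version of Theorem 1 holds. Additivity has to be built into the model, which is the role of sum pooling in [1].

## 7 Conclusion

Task order can express every convex assumption that interventions have small and similar effects, and in the sense of Theorem 2 it can express no others.

Our results concern linear meta-models and steps that do not overshoot. We ran no experiments and do not claim a quantitative account of the neural networks in [1]. The kernel in Theorem 1 depends on the design and the query, and is built from the minimizer of $R$. That theorem therefore describes what order can achieve and is not a computational shortcut. Future work includes nonlinear meta-models and learning the kernel from validation tasks.

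**Societal impacts.** A data loader can encode an assumption about which drugs behave alike. In clinical applications, the task order should be reported and reviewed like any other modeling assumption.

## A Proofs

### A.1 Setup

Matrices of size $n\times n$ act on $\mathbb R^{n\times d}$ by left multiplication. Task kernels form a compact set and satisfy $0\preceq P\preceq I$.

If $L$ is a grounded Laplacian, then $(I+L)^{-1}$ is a task kernel. It is clearly symmetric and positive definite. For large $s$, the matrix $sI-L$ is entrywise nonnegative with row sums at most $s$. The remaining properties follow from
$$(I+L)^{-1}=\sum_{t\ge0}\frac{(sI-L)^t}{(1+s)^{t+1}}.$$

Put $\lambda=\alpha/m$ and $S=I-\lambda\Phi^*\Phi$. The operator $\Phi^*\Phi$ acts on row $j$ as $\sum_i\phi_{ji}\phi_{ji}^\top\preceq mI$, so $0\preceq S\preceq I$.

Given $y$, let $z^{(T)}_j$ be the mean output of a run with horizon $T$ started at $j$. The first move of the walk determines the last gradient step. Conditioning on that move gives
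$$z^{(T)}=P\big(Sz^{(T-1)}+\lambda\Phi^*y\big),\qquad z^{(0)}=0 .\tag{4}$$
Each operator $(PS)^tP$ is self-adjoint. Hence the mean prediction is $\langle\ell,z^{(T)}\rangle=a_T^\top y$, where
$$a_T=\Phi g_T,\qquad g_T=\lambda\sum_{t<T}(PS)^tP\ell .\tag{5}$$

Finally, $R$ is strongly convex, and the subgradients of $h$ at $f$ are the maximizers of $\langle f,\cdot\rangle$ over $\mathcal K$. So $a$ minimizes $R$ exactly when, with $f=\ell-\Phi^*a$,
$$\sigma^2a=h(f)\,\Phi V\quad\text{for some }V\in\mathcal K\text{ with }\langle f,V\rangle=h(f).\tag{6}$$

### A.2 Normals of a contractive class

**Lemma 5.** *Let $\mathcal K$ be contractive, and let $V\in\mathcal K$ maximize $\langle f,\cdot\rangle$ over $\mathcal K$. Then $V=P(V+f)$ for some task kernel $P$.*

*Proof.* Append to every matrix an extra row equal to zero. For a pair of rows $e=\{j,l\}$, write $\nabla_eV=V_j-V_l$, with a fixed orientation. Then $U$ is a contraction of $V$ exactly when $|\nabla_eU|\le|\nabla_eV|$ for all $e$. Let $L_e$ be the $n\times n$ grounded Laplacian with $\langle U,L_eV\rangle=\langle\nabla_eU,\nabla_eV\rangle$. Call $e$ *tied* if $\nabla_eV=0$, and let $L'$ be the sum of $L_e$ over tied pairs.

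Suppose that $L'Z=0$ and that $\langle Z,L_eV\rangle\le0$ for every untied $e$. Fix $\eta>0$ and put $U=V+t(Z-\eta V)$. Tied pairs stay tied. For an untied pair, the derivative of $|\nabla_eU|^2$ at $t=0$ is at most $-2\eta|\nabla_eV|^2<0$. Thus $U\in\mathcal K$ for small $t>0$, and so $\langle f,Z-\eta V\rangle\le0$. Letting $\eta\to0$ gives $\langle f,Z\rangle\le0$.

By Farkas' lemma, $f=LV+L'Y$ for some matrix $Y$ and some $L=\sum_ec_eL_e$ with $c_e\ge0$. For $s>0$, let $P_s=(I+L+sL')^{-1}$, which is a task kernel. Since $L'V=0$,
$$V+f=(I+L+sL')(V+Y/s)-(I+L)Y/s .$$
Therefore $P_s(V+f)\to V$ as $s\to\infty$. Any limit point of $P_s$ has the required property. ∎

### A.3 Proof of Theorem 1

*The kernel.* Let $a$ minimize $R$, take $f$ and $V$ from (6), and put $g=h(f)V/\sigma^2$. Then $a=\Phi g$. If $h(f)>0$, apply Lemma 5 to $V$ and the positive multiple $\lambda\sigma^2f/h(f)$ of $f$. If $h(f)=0$, then $g=0$ and we take $P=0$. In both cases,
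$$g=P(g+\lambda f)=P(Sg+\lambda\ell).$$
Iterating and comparing with (5) gives $g=g_T+(PS)^Tg$. Hence $a-a_T=\Phi(PS)^Tg$.

*The horizon.* Let $N=P^{1/2}SP^{1/2}$, so that $0\preceq N\preceq I$. We have
$$(PS)^Tg=P^{1/2}N^{T-1}P^{1/2}Sg,\qquad\lambda P^{1/2}\Phi^*\Phi P^{1/2}=P-N\preceq I-N .$$
Since $\|P^{1/2}Sg\|\le\|g\|$, it follows that
$$\lambda|a-a_T|^2\le\max_{0\le x\le1}(1-x)x^{2T-2}\,\|g\|^2\le\frac{\|g\|^2}{T}.$$
Also $\|g\|^2\le R_{\rm lin}\,nB^2/\sigma^4$, because $h(f)^2\le R_{\rm lin}$. Thus
$$\sigma^2|a-a_T|^2\le\frac{\Gamma}{\alpha T}R_{\rm lin}.$$
Every vector $\delta$ satisfies $h(\Phi^*\delta)^2+\sigma^2|\delta|^2\le(nmB^2+\sigma^2)|\delta|^2=\Gamma\sigma^2|\delta|^2$. As $h$ is a seminorm, the triangle inequality gives
$$\sqrt{R(a_T)}\le\sqrt{R_{\rm lin}}+\sqrt\Gamma\,\sigma|a-a_T|\le\Big(1+\frac{\Gamma}{\sqrt{\alpha T}}\Big)\sqrt{R_{\rm lin}} .$$

*The runs.* Consider a step on one recipient with feature $\phi$ and label $y'$, and put $p=\phi^\top\theta$. Since $\alpha|\phi|^2\le1$,
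$$|\theta+\alpha\phi(y'-p)|^2\le|\theta|^2+2\alpha p(y'-p)+\alpha(y'-p)^2\le|\theta|^2+\alpha y'^2 .\tag{7}$$
A batch step is an average of such steps, and the choice of recipients is independent of the labels. So the output of each run satisfies $\mathbb E|\theta|^2\le\alpha T(B^2+\sigma^2)$.

The runs are independent given $y$. The expected conditional variance of the prediction is therefore at most $\|\ell\|^2\alpha T(B^2+\sigma^2)/M$. The mean squared error is this variance plus the mean squared error of $a_T^\top y$, and the latter is at most $R(a_T)$. ∎

### A.4 Proof of Theorem 2

Theorem 1 gives one direction. For the other, assume that blind schedules always approach $R_{\rm lin}$. Let $\Pi$ be the nearest-point projection onto $\mathcal K$, and let $F(X)=\frac12\|X-\Pi(X)\|^2$. This function is continuously differentiable, with $\nabla F(X)=X-\Pi(X)$. We show that contractions do not increase $F$. For $x\in\mathbb R^n$, write $\nu(x)=\sum_j\max(x_j,0)$.

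*Step 1: for all $X\in\mathbb R^{n\times d}$ and $u\in\mathbb R^d$,*
$$\nu(\Pi(X)u)\le\nu(Xu).\tag{8}$$

We may assume $|u|=1$. Extend $u$ to an orthonormal basis. Give every intervention $d$ recipients with these basis vectors as features, and take the query $\ell=X$. Then $\Phi$ is an orthogonal map. In terms of $Z=\Phi^*a$, the risk is $h(X-Z)^2+\sigma^2\|Z\|^2$. Let $Z_\sigma$ be its minimizer.

Let $y^u\in\mathbb R^n$ collect the labels of the recipients with feature $u$. By induction over the operations of a blind schedule, each parameter it computes satisfies $u^\top\theta=p^\top y^u$, where $p\ge0$ and $\sum_lp_l\le1$. The other coordinates of $\theta$ do not involve $y^u$. The weights that the prediction puts on $y^u$ are therefore
$$Zu=\sum_j(Xu)_j\,p^{(j)}$$
for vectors $p^{(j)}$ of this kind. It follows that $\nu(Zu)\le\nu(Xu)$.

This condition on $Z$ is closed and convex, so it also holds for the mean weights of a random schedule. By our assumption and strong convexity, such mean weights approach $Z_\sigma$. Hence $\nu(Z_\sigma u)\le\nu(Xu)$ for every $\sigma>0$.

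The point $\Pi(X)$ maximizes $\langle X-\Pi(X),\cdot\rangle$ over $\mathcal K$. If $h(X-\Pi(X))>0$, choose $\sigma^2$ equal to this number. Then (6) shows that $Z_\sigma=\Pi(X)$, which proves (8).

Otherwise $X-\Pi(X)\perp\mathcal K$, and for every $\sigma$,
$$h(X-Z_\sigma)^2+\sigma^2\|Z_\sigma\|^2\le\sigma^2\|\Pi(X)\|^2 .$$
So $Z_\sigma$ has a limit point $Z$ as $\sigma\to0$, with $\|Z\|\le\|\Pi(X)\|$ and $X-Z\perp\mathcal K$. Then $Z-\Pi(X)$ is orthogonal to $\Pi(X)$, which forces $Z=\Pi(X)$. Again (8) follows.

*Step 2: $F(XO)=F(X)$ for every orthogonal $O$.*

Applying (8) to $\pm u$ shows that
$$Xu=0\quad\Longrightarrow\quad\Pi(X)u=0\ \text{ and }\ \nabla F(X)u=0 .\tag{9}$$
It suffices to treat $X\ne0$ and a reflection $O=I-2uu^\top$. Since $d>n$, there are unit vectors $v$ in the row space of $X$ and $v'$ orthogonal to that space, with $u\in\operatorname{span}(v,v')$. Put
$$v_t=v\cos t+v'\sin t,\qquad X_t=X(I-vv^\top)+(Xv)v_t^\top .$$
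Then $X_0=X$, and $X_t=XO$ for the $t$ with $v_t=Ov$. Moreover $X_t\dot v_t=0$ for all $t$. By (9),
$$\frac{d}{dt}F(X_t)=(Xv)^\top\nabla F(X_t)\dot v_t=0 .$$

*Step 3: if $X$ has rank $n$, then $\nabla F(X)=LX$ for a grounded Laplacian $L$.*

By (9), $\Pi(X)=AX$ for some $n\times n$ matrix $A$. Since $Xu$ ranges over $\mathbb R^n$, (8) gives $\nu(Ax)\le\nu(x)$ for all $x$. Taking $x=-e_j$ shows that $A$ is entrywise nonnegative. Taking $x=e_j$ shows that its column sums are at most 1.

By Step 2, $\langle(I-A)X,X\Omega\rangle=0$ for every skew-symmetric $\Omega$. Thus $X^\top AX$ is symmetric, and because $X$ has full row rank, so is $A$. Hence $L=I-A$ is a grounded Laplacian.

*Step 4: conclusion.*

Let $U$ be a contraction of $V\in\mathcal K$. For $\eta>0$ and $t\in[0,1]$, put
$$G_t=(1-t)VV^\top+tUU^\top+\eta I,\qquad X_t=\big[\,G_t^{1/2}\ \ 0\,\big]\in\mathbb R^{n\times d}.$$
This path is smooth and has rank $n$. With $L_t$ from Step 3, equation (2) gives
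$$\frac d{dt}F(X_t)=\tfrac12\operatorname{tr}(L_t\dot G_t)=\tfrac12\big(\langle U,L_tU\rangle-\langle V,L_tV\rangle\big)\le0 .$$
By Step 2, $F(X)$ depends only on $XX^\top$. Letting $\eta\to0$ therefore yields $F(U)\le F(V)=0$, so $U\in\mathcal K$. ∎

### A.5 Proof of Theorem 3

*Condition 2 implies condition 1.* Restrict all matrices to the training interventions. The task kernel $P=(I+\lambda\sigma^2Q)^{-1}$ has norm less than 1. So the recursion (4) converges, and its limit $z$ satisfies
$$(\sigma^2Q+\Phi^*\Phi)z=\Phi^*y .$$
This is the posterior mean of the training rows. The posterior mean of $V_0$ is $\sum_j\pi_jz_j$, which is the limiting mean of a run started from $\pi$. These means are linear in $y$, so they also converge in $L^2$. By (7), each run has finite variance. Letting $M\to\infty$ and then $T\to\infty$ gives the Bayes risk.

*Condition 1 implies condition 2.* The excess Bayes risk of a prediction is its squared $L^2$ distance from the posterior mean. The labels have a positive density, and the posterior mean is linear in them. So if all schedules satisfy a continuous non-strict inequality on an open set of labels, the posterior mean satisfies it on the closure of that set. In the designs below, the noiseless labels have a nonsingular covariance. We may therefore let $\sigma\to0$ and use the noiseless posterior mean.

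First give each training intervention one recipient with feature $e_1$, and take $\psi=e_1$. Every prediction lies in the convex hull of 0 and the labels, so $\pi^\top y$ does too. The choices $y=e_j$ and $y=\mathbf 1$ give $\pi\ge0$ and $\sum_j\pi_j\le1$. The same argument with data for intervention $j$ alone gives $C_{0j}\ge0$, and hence $C_{0j}>0$.

Next fix $j$. Give intervention $j$ one recipient with feature $(e_1+e_2)/2$, and every other training intervention one with feature $e_1/2$. Take $\psi=e_2$, and let $y$ denote the doubled labels. Suppose that $y_j=\max_ly_l\ge0$, and consider the convex set
$$\mathcal D=\{\theta:\ e_1^\top\theta\le y_j,\ \ e_2^\top\theta\ge0\},$$
which contains 0.

A step on $l\ne j$ moves $e_1^\top\theta$ toward $y_l\le y_j$. A step on $j$ moves the two nonnegative numbers $y_j-e_1^\top\theta$ and $e_2^\top\theta$ toward their average. Neither step overshoots. Hence every schedule stays in $\mathcal D$ and makes a nonnegative prediction.

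In the noiseless model, $y_j$ minus its conditional mean given the other labels is $(Qy)_j/Q_{jj}$. This variable has variance $1/Q_{jj}+C_{jj}$ and covariance $C_{0j}$ with $e_2^\top V_0$. The other labels are independent of both. Therefore
$$\mathbb E[e_2^\top V_0\mid y]=\frac{C_{0j}\,(Qy)_j}{1+C_{jj}Q_{jj}} .$$
It follows that $(Qy)_j\ge0$ whenever $y_j=\max_ly_l\ge0$. Taking $y=-e_l$ with $l\ne j$ gives $Q_{jl}\le0$. Taking $y=\mathbf 1$ shows that row $j$ has a nonnegative sum. ∎

### A.6 Proof of Proposition 4

Let $\mathcal K=\{|V_j|\le1/\varepsilon,\ |V_j-V_l|\le1\text{ for all }j,l\}$ and $\sigma=\varepsilon$. The query is $\psi^\top V_0$ with $\psi=(0,1,1)$. Intervention 1 has recipients 1 and 2, and intervention 2 has recipients 3 and 4, where
$$\phi_1=(1,0,0),\quad\phi_2=(1,\varepsilon,0),\quad\phi_3=(1,\varepsilon,\varepsilon),\quad\phi_4=(1,\varepsilon,2\varepsilon).$$
Halving the features and the labels gives an equivalent problem with $|\phi_i|\le1$. The weights $(-1,1,-1,1)/\varepsilon$ have bias at most 2 and variance 4, so $R_{\rm lin}\le8$.

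Now suppose that $R(a)<1/(16\varepsilon^2)$, and put $s=a_3+a_4$. Taking all $V_j$ equal to a common vector of length $1/\varepsilon$ shows that $|\sum_ia_i\phi_i-\psi|<\frac14$. Taking $V_2=(1,0,0)$ and $V_0=V_1=0$ shows that $|s|<1/(4\varepsilon)$.

The last two coordinates of the first inequality give $\varepsilon(a_2+s)>\frac34$ and $\varepsilon(a_4+s)>\frac34$. Thus $a_2,a_4>1/(2\varepsilon)$, and $a_3=s-a_4<0$. Under (3), this would require $\phi_2^\top u>0$, $\phi_4^\top u>0$ and $\phi_3^\top u<0$. That is impossible, because $\phi_3=(\phi_2+\phi_4)/2$. ∎

## B Extended related work

**Laplacian smoothing.** Recursion (4) has the form of adapt-then-combine diffusion [11], in which every node stores its own model. The link between decentralized gradient descent and Laplacian penalties is known [12]. So are Laplacian penalties for multi-task learning [13], their interpretation as kriging [14], and random-walk estimators of scalar graph smoothers [15]. The sufficiency half of Theorem 3 combines these ideas. Our new results are the optimality theorem for all contractive classes and the two converses.

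**Minimax linear estimation.** The use of a least favorable parameter in (6) follows Donoho [10]. Armstrong and Kolesár [16] apply that theory to treatment effects under Lipschitz assumptions, and compute the optimal weights directly.

**Contractions.** Beurling and Deny [17] characterized the quadratic forms that decrease under contractions. Cipriani and Grillo [18] developed a nonlinear theory for scalar functions. Theorem 2 is a statistical, vector-valued counterpart of these criteria, and the last step of Theorem 3 is the classical positive maximum principle. The Farkas argument in Lemma 5 is the duality between motions and stresses from rigidity theory [19]. Joining two configurations by a monotone path in a higher dimension is a standard device [20], and (7) is the energy inequality for least mean squares [21].
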